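# The price of separability in cubic regularization for unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Separable cubic regularization penalizes the coordinates of the step independently, in an eigenbasis of the model Hessian. We determine how this affects the number of iterations as the dimension $n$ grows. Let the objective be bounded below and have an $L$-Lipschitz Hessian. Given $L$ and sufficiently accurate quadratic models, a separable scheme reaches a point with gradient norm at most $\epsilon$ and curvature at least $-\gamma$ in $\mathcal O(n^{1/4}\epsilon^{-3/2}+n^{3/4}\gamma^{-3})$ iterations, for small tolerances. For large $n$, both powers of $n$ are optimal. With exact derivatives, no deterministic rule that keeps the regularization parameter $\mathcal O(\sqrt nL)$ does better, even if it sees the objective at every possible trial point. If arbitrarily small errors in the model Hessian are admitted, the first-order lower bound holds for all deterministic rules, whatever the size of the parameter.

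**AMS Subject Classification:** 90C30, 65K05, 90C56, 90C60.

**Keywords:** Separable models, cubic regularization, derivative-free optimization, worst-case complexity, lower bounds.

## 1 Introduction

This work concerns the problem

$$\min_{x\in\mathbb R^n}f(x),$$

where $f$ has an $L$-Lipschitz Hessian and the initial point satisfies $f(x_0)-\inf f\le\Delta_f$. The goal is to find $x$ such that

$$\|\nabla f(x)\|\le\epsilon\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x))\ge-\gamma. \tag{1}$$

Euclidean cubic regularization [16] does so in $\mathcal O(1+T_1+T_2)$ iterations, in any dimension, where

$$T_1=\sqrt L\,\Delta_f\,\epsilon^{-3/2},\qquad T_2=L^2\Delta_f\,\gamma^{-3}.$$

Building on [13], Martínez and Raydan [14] replaced the Euclidean term by $\sum_i|y_i|^3$, where $y$ holds the coordinates of the step in an eigenbasis of the Hessian. The subproblem then splits into $n$ scalar problems, and the order $\epsilon^{-3/2}$ is retained. The idea was adapted to cheaper factorizations in [2] and to large problems in [3]. Custódio, Garmanjani, and Raydan [8] gave a derivative-free version, with bounds of $\mathcal O(n^{11/4}\epsilon^{-3/2})$ iterations and $\mathcal O(n^{19/4}\epsilon^{-3/2})$ function evaluations. Part of these powers comes from interpolation, and part from comparing the $\ell_3$ and $\ell_2$ norms. We ask whether separability itself costs a power of $n$, and if so, which one.

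The closest upper bounds we know are those of Gratton and Toint [11] for regularization in a general norm. Arguments of that type examine one step at a time. Applied to separable steps with well-scaled parameters, they give $n^{1/4}T_1+nT_2$. The lower bounds in [4, 6] establish the order $\epsilon^{-3/2}$, but they also apply to the Euclidean method, so they cannot detect a loss due to separability.

We show that the answer is

$$n^{1/4}T_1+n^{3/4}T_2.$$

The upper bound assumes that $L$ is known and that the models are sufficiently accurate. Its first term follows from the standard argument, while the second requires tracking negative curvature over about $n^{1/12}$ consecutive steps. The lower bounds concern deterministic rules for the regularization parameter, with $n$ and $T_1$ or $T_2$ sufficiently large. Both hold with exact derivatives when the parameter is $\mathcal O(\sqrt nL)$, the size at which acceptance of the step is guaranteed. The first also holds for unrestricted parameters, if arbitrarily small Hessian errors are allowed. All model Hessians in our examples have simple eigenvalues, so the loss cannot be avoided by choosing another eigenbasis.

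Section 2 recalls separable steps and the models they use. Section 3 proves the upper bound, and Section 4 the lower bounds. Section 5 contains final remarks.

In what follows, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $e_1,\dots,e_n$ are the coordinate vectors. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

## 2 Separable Steps and Derivative-free Models

**Assumption 2.1** *The function $f$ is twice continuously differentiable, $\nabla^2f$ is $L$-Lipschitz on $\mathbb R^n$, and $f(x_0)-\inf f\le\Delta_f$.*

This assumption gives the Taylor bounds [16, Lemma 1]

$$\begin{aligned}
\big|f(x+s)-f(x)-\nabla f(x)^\top s-\tfrac12s^\top\nabla^2f(x)s\big|&\le\tfrac L6\|s\|^3,\\
\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|&\le\tfrac L2\|s\|^2.
\end{aligned}\tag{2}$$

Consider a quadratic model with gradient $\tilde g$ and Hessian $\tilde H=Q\,\mathrm{diag}(\lambda_i)\,Q^\top$, where $Q$ is orthogonal, and put $\bar g=Q^\top\tilde g$. A *separable step* with parameter $\sigma>0$ is a vector $s=Qy$, where $y$ is a global solution of

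$$\min_{y\in\mathbb R^n}\ \sum_{i=1}^n\Big(\bar g_iy_i+\frac12\lambda_iy_i^2+\frac\sigma6|y_i|^3\Big). \tag{3}$$

We do not impose the additional bounds on $\|y\|_\infty$ used in [8].

**Lemma 2.1** *Every solution of (3) satisfies*

$$|\bar g_i+\lambda_iy_i|=\tfrac\sigma2y_i^2=|\bar g_i|-\lambda_i|y_i|,\qquad i=1,\dots,n.$$

*Moreover, $y_i\ne0$ whenever $\lambda_i<0$.*

**Proof** Stationarity gives $\bar g_i+\lambda_iy_i=-\frac\sigma2|y_i|y_i$, and comparison with $-y_i$ gives $\bar g_iy_i\le0$. If $y_i\neq0$, multiply the equation by $-\mathrm{sign}(y_i)$. If $y_i=0$, optimality forces $\bar g_i=0$ and $\lambda_i\ge0$. □

For the upper bound, we require accuracy of fully-quadratic type [7] at the iterates.

**Assumption 2.2** *For a given $\delta>0$ and all $k$,*

$$\|\tilde g_k-\nabla f(x_k)\|\le L\delta^2,\qquad\|\tilde H_k-\nabla^2f(x_k)\|\le L\delta.$$

Taylor models satisfy this assumption. So does the quadratic that interpolates $f$ at the $(n+1)(n+2)/2$ points

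$$x_k,\qquad x_k\pm\tilde\Delta e_i,\qquad x_k+\tilde\Delta(e_i+e_j)\quad(i<j),\qquad\text{with }\tilde\Delta=\delta/n. \tag{4}$$

Indeed, its coefficients are the usual difference quotients. By (2), the entrywise errors are at most $L\tilde\Delta^2/6$ in the gradient and $L\tilde\Delta$ in the Hessian.

## 3 Worst-case Complexity of a Separable Scheme

The next algorithm follows [8, 14], with the sufficient decrease condition scaled by $\sqrt n$ and relaxed to accommodate model errors. Define

$$\Lambda=n^{1/4}\Big(\frac{20L}{\epsilon}\Big)^{3/2}+25000\,n^{3/4}\Big(\frac{4L}{\gamma}\Big)^3,\qquad\delta=(4\Lambda)^{-1/3},\qquad\sigma_{max}=12\sqrt nL.$$

The value $\gamma=\infty$ is allowed and corresponds to first-order stationarity.

**Algorithm 1**

The inputs are $x_0$, $\sigma_{small}\in(0,\sigma_{max}]$, and $\eta>1$. Set $k\leftarrow0$.

**Step 1:** Compute $\tilde g_k$ and $\tilde H_k$ satisfying Assumption 2.2. Stop if $\|\tilde g_k\|\le\epsilon/2$ and $\lambda_{\min}(\tilde H_k)\ge-\gamma/2$. Otherwise set $\sigma_k=\sigma_{small}$.

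**Step 2:** Compute a separable step $s_k=Q_ky_k$ with parameter $\sigma_k$.

**Step 3:** If $\sigma_k=\sigma_{max}$ or

$$f(x_k+s_k)\le f(x_k)-\sqrt nL\|y_k\|_3^3+L\delta^3, \tag{5}$$

set $x_{k+1}=x_k+s_k$ and $k\leftarrow k+1$, and go to Step 1. Otherwise set $\sigma_k\leftarrow\min\{\eta\sigma_k,\sigma_{max}\}$ and go to Step 2.

Dividing $f$, $\epsilon$, $\gamma$, and the regularization parameters by $L$ changes neither the iterates nor $\delta$. We therefore take $L=1$ in the three lemmas below, in which Assumptions 2.1 and 2.2 are in force. Set

$$r_k=\big(\sqrt n\|y_k\|_3^3+\delta^3\big)^{1/3},\qquad g_k^+=\tilde g_k+\tilde H_ks_k.$$

Then $\delta\le r_k$, and Hölder's inequality gives $\|s_k\|\le n^{1/6}\|y_k\|_3\le r_k$.

### 3.1 Estimates for One Step

**Lemma 3.1** *Every accepted step satisfies (5). Consequently, after $N$ iterations,*

$$\sum_{k<N}r_k^3\le\Delta_f+2N\delta^3. \tag{6}$$

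**Proof** Only the case $\sigma_k=\sigma_{max}$ needs checking. The optimal value of (3) is nonpositive, so (2) and Young's inequality give

$$\begin{aligned}
f(x_k+s_k)-f(x_k)&\le-2\sqrt n\|y_k\|_3^3+\delta^2\|s_k\|+\tfrac12\delta\|s_k\|^2+\tfrac16\|s_k\|^3\\
&\le-2\sqrt n\|y_k\|_3^3+\tfrac56\|s_k\|^3+\tfrac56\delta^3.
\end{aligned}$$

This implies (5), which reads $f(x_k)-f(x_{k+1})\ge r_k^3-2\delta^3$. Summation gives (6). □

**Lemma 3.2** *For every accepted step,*

$$\|g_k^+\|\le6n^{1/6}r_k^2,\qquad\|\tilde g_{k+1}-g_k^+\|\le4r_k^2,\qquad\|\tilde H_{k+1}-\tilde H_k\|\le3r_k. \tag{7}$$

**Proof** By Lemma 2.1, $\|g_k^+\|=\frac{\sigma_k}2\|y_k\|_4^2\le6\sqrt n\|y_k\|_3^2$. By the assumptions and (2), the other two norms are at most $2\delta^2+\delta\|s_k\|+\frac12\|s_k\|^2$ and $2\delta+\|s_k\|$, respectively. □

### 3.2 Negative Curvature over Several Steps

An eigenvalue $-\gamma$ guarantees a decrease of order only $\gamma^3/n$ in one step. However, a separable step moves along every eigenvector of negative curvature, which creates gradient components that later steps amplify. Amplification of this kind also underlies the analysis of perturbed gradient descent [12]. Here no perturbation is needed, but the eigenvectors may rotate between iterations.

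We control the rotation with the Davis–Kahan theorem [9]. Let $A$ and $A'$ be symmetric, and let $P$ and $P'$ be their spectral projectors for $(-\infty,a]$ and $(-\infty,a+w]$, respectively, with $w>0$. Then

$$\|(I-P')P\|\le\|A'-A\|/w. \tag{8}$$

**Lemma 3.3** *Let $J=\lceil n^{1/12}\rceil$ and $c_0=1/25000$. Suppose that $\lambda_{\min}(\tilde H_k)\le-2\mu<0$ and that iterations $k,\dots,k+J-1$ are completed. Then, for some $j\in\{1,\dots,J\}$,*

$$\frac1j\sum_{i=k}^{k+j-1}r_i^3\ge c_0\mu^3n^{-3/4}. \tag{9}$$

**Proof** Renumber these iterations $1,\dots,J$, and suppose that (9) fails for every $j$. In particular,

$$r_j^3<c_0\,j\,\mu^3n^{-3/4},\qquad j=1,\dots,J. \tag{10}$$

Let $P_j$ be the spectral projector of $\tilde H_j$ for the eigenvalues not exceeding $-2\mu+(j-1)\mu/J$. Put $a_j=\|P_jg_j^+\|$ and $\beta=2\mu^2/\sigma_{max}=\mu^2/(6\sqrt n)$.

We first bound the growth within a step. Suppose that $P_j\neq0$. For an eigen-coordinate $i$ selected by $P_j$, write $\pi_i=|\bar g_i+\lambda_iy_i|$. Since $\lambda_i\le-\mu$, Lemma 2.1 gives

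$$\pi_i>0\qquad\text{and}\qquad\pi_i\ge|\bar g_i|+\sqrt{\beta\pi_i}.$$

Thus $\beta\le\pi_i\le a_j$ and $|\bar g_i|\le\pi_i(1-\sqrt{\beta/a_j})$. Summing squares, we obtain

$$a_j\ge\beta,\qquad\|P_j\tilde g_j\|\le a_j-\sqrt{\beta a_j}. \tag{11}$$

Next we bound the loss between steps. For $j<J$ and $v=P_jg_j^+/a_j$,

$$a_j=v^\top g_j^+\le\|P_{j+1}g_j^+\|+\|(I-P_{j+1})P_j\|\,\|g_j^+\|.$$

Apply (7) and (8) with $w=\mu/J$, and then (10) and $J\le2n^{1/12}$. This yields

$$\begin{aligned}
\|P_{j+1}\tilde g_{j+1}\|&\ge a_j-4r_j^2-18n^{1/6}Jr_j^3/\mu\\
&\ge a_j-(24c_0^{2/3}+216c_0)\,j\beta\ \ge\ a_j-j\beta/9.
\end{aligned}\tag{12}$$

We claim that $a_j\ge\beta(j+2)^2/9$ for all $j\le J$. For $j=1$ this follows from (11), because $P_1\ne0$. If it holds for some $j<J$, the right-hand side of (12) is positive, so $P_{j+1}\ne0$. Then (11) gives

$$a_{j+1}-\sqrt{\beta a_{j+1}}\ge\beta(j^2+3j+4)/9.$$

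The function $a\mapsto a-\sqrt{\beta a}$ increases on $[\beta,\infty)$ and equals $\beta(j^2+3j)/9$ at $a=\beta(j+3)^2/9$. The claim follows.

Since $a_j\le6n^{1/6}r_j^2$, we conclude that $r_j\ge j\mu/(18n^{1/3})$. Therefore

$$\frac1J\sum_{j=1}^Jr_j^3\ge\frac{J^3\mu^3}{4\cdot18^3\,n}\ge\frac{\mu^3n^{-3/4}}{23328},$$

so (9) holds for $j=J$, a contradiction. □

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold. Algorithm 1 stops at a point satisfying (1) after at most*

$$2\lceil n^{1/12}\rceil+2\Lambda\Delta_f/L=\mathcal O\big(n^{1/12}+n^{1/4}T_1+n^{3/4}T_2\big)$$

*iterations.*

**Proof** Take $L=1$. Since $\delta^2\le\epsilon/20$ and $\delta\le\gamma/4$, the stopping test implies (1). Suppose that $N$ iterations are completed, and let $R=\sum_{k<N}r_k^3$.

If $k\ge1$ and $\|\tilde g_k\|>\epsilon/2$, then (7) gives $r_{k-1}^3\ge(\epsilon/20)^{3/2}n^{-1/4}$. Hence at most $1+n^{1/4}(20/\epsilon)^{3/2}R$ indices $k<N$ fail the gradient test.

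Now consider the indices $k\le N-J$ that fail the curvature test. Apply Lemma 3.3 with $\mu=\gamma/4$ to the first of them, then to the first one beyond the resulting block, and so on. The blocks are disjoint, cover these indices, and satisfy (9). Hence at most $J-1+c_0^{-1}n^{3/4}(4/\gamma)^3R$ indices $k<N$ fail the curvature test.

Adding the two counts and using (6), we get $N\le J+\Lambda R\le J+\Lambda\Delta_f+N/2$. □

With $\sigma_{small}=L$ and $\eta=2$, each iteration tests $\mathcal O(\log(n+1))$ trial points. This gives the following evaluation count.

**Corollary 3.1** *Let Assumption 2.1 hold. With these parameters and exact function values at the points (4), Algorithm 1 needs $\mathcal O(n^{9/4}(1+T_1)+n^{11/4}T_2)$ function evaluations.*

For first-order stationarity, this replaces the factor $n^{19/4}$ of [8] by $n^{9/4}$, at the cost of knowing $L$ and sampling at a smaller scale. Non-separable methods that reuse Hessians achieve lower first-order evaluation counts [1, 10]. The quantity we show to be sharp is the number of separable steps.

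## 4 Lower Bounds

We now allow much more freedom in the choice of $\sigma_k$.

**Definition 4.1** *A rule is a deterministic procedure that selects $\sigma_k>0$ at each iteration, after which $x_{k+1}$ is obtained by the corresponding separable step. It may use $n,L,\Delta_f,\epsilon,\gamma$. For every $i\le k$, it may also use $x_i$, $f(x_i)$, $\tilde g_i$, $\tilde H_i$, and the values $f(x_i+s)$ at the separable steps $s$ of the $i$-th model for all $\sigma>0$.*

This covers backtracking, ratio tests, nonmonotone strategies, and exact searches over $\sigma$. Trial points are not counted.

Our proofs use a resisting oracle [15]: we supply data to the rule and afterwards construct a function consistent with those data. Building slow examples by interpolation follows Cartis, Gould, and Toint [6], who also treated steepest descent with exact line searches [5].

### 4.1 Auxiliary Constructions

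The first lemma identifies models for which all trial points lie on one ray.

**Lemma 4.1** *Let $z\in\mathbb R^n$ have distinct nonnegative entries, with $z_2=0$. Put $u=z/\|z\|$ and $Z=\mathrm{diag}(z)$. For $Q$ orthogonal, $b,\theta>0$, and $\lambda_0\ge0$, let*

$$g=-bQZu,\qquad H=Q(\lambda_0e_2e_2^\top-\theta Z)Q^\top.$$

*Then $H$ has simple eigenvalues. For each $\sigma>0$, the separable step of $(g,H)$ is unique and equals $\tau Qu$, where $\tau>0$ solves $\sigma\tau^2=2\|z\|(b+\theta\tau)$.*

**Proof** The eigenvalues are $\lambda_0\geq0$ and the distinct negative numbers $-\theta z_i$, $i\ne2$. The second scalar problem in (3) has the unique solution $y_2=0$. For $i\ne2$, substituting $y_i=\tau u_i$ gives

$$u_i^3\big(-b\|z\|\tau-\tfrac12\theta\|z\|\tau^2+\tfrac\sigma6|\tau|^3\big),$$

whose unique global minimizer is the stated $\tau$. □

The relevant vectors resemble $z=(S,0,1,\dots,1)$. For $S=n^{1/3}$, the cosine between the step and $-g$ is of order $n^{-1/6}$. For $S=n^{1/4}$, the curvature along the step is only about $n^{-1/4}$ times the leftmost eigenvalue.

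The iterates will follow a *staircase*, by which we mean rays $R_j=\{p_j+td_j:t\ge0\}$, $0\le j\le M$, with

$$p_0=0,\qquad p_{j+1}=p_j+t_jd_j,\qquad t_j>1,\qquad d_j\in\{e_1,e_2,e_3\},\qquad d_{j+1}\ne d_j.$$

If $j\ge i+2$, at least half of $d_{i+1},\dots,d_{j-1}$ differ from $d_i$. All displacements have nonnegative coordinates, so

$$\mathrm{dist}(R_i,R_j)\ge\frac{j-i-1}{2\sqrt2}\ge\frac{j-i}6. \tag{13}$$

Below, functions on $\mathbb R^5$ are also regarded as functions of the first five coordinates of $\mathbb R^n$.

**Lemma 4.2** *Given a staircase, let $f_j$ be smooth near $R_j$ in $\mathbb R^5$. Suppose that $f_j-f_j(p_j)$ and its derivatives up to order three are bounded on $R_j$ by an absolute constant, and that $f_j$ and $f_{j+1}$ agree to second order at $p_{j+1}$. Then there is a function $W$ with $C$-Lipschitz Hessian that agrees with each $f_j$ to second order on $R_j$ and satisfies $W\ge W(0)-C(M+1)$.*

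**Proof** We use Whitney's extension theorem in the following form [17, Ch. VI, Theorem 4]. Let $\mathcal R\subset\mathbb R^5$ be closed. Suppose that quadratic polynomials $q_x$, $x\in\mathcal R$, satisfy, for $l=0,1,2$ and $x,x'\in\mathcal R$,

$$\|\nabla^lq_x(x)\|\le B,\qquad\|\nabla^l(q_x-q_{x'})(x')\|\le B\|x-x'\|^{3-l}. \tag{14}$$

Then they are the Taylor polynomials of a function on $\mathbb R^5$ that is bounded by $CB$ and has a $CB$-Lipschitz Hessian.

Take $\mathcal R=\bigcup_jR_j$, and let $q_x$ be the Taylor polynomial of $f_j$ at $x\in R_j$. The second condition in (14) holds with $B=C$:

- On a single ray, it is Taylor's theorem.
- For $x\in R_j$ and $x'\in R_{j+1}$, compare both polynomials with $q_{p_{j+1}}$. By orthogonality, both points are within $\|x-x'\|$ of $p_{j+1}$.
- For $x\in R_i$ and $x'\in R_j$ with $j\ge i+2$, the values differ by at most $C(j-i)$ and the derivatives are bounded, so (13) suffices.

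The same cases show that $x\mapsto q_x(x)$ is $C$-Lipschitz on $\mathcal R$. Its values are within $C(M+1)$ of $f_0(0)$. Extend it to a Lipschitz function with the same bounds, and mollify at scale one. The resulting function $V$ has derivatives of orders one to three bounded by $C$, and $|V(x)-q_x(x)|\le C$ on $\mathcal R$. After the Taylor polynomials of $V$ are subtracted, both conditions in (14) hold with $B=C$. Extend the difference and add back $V$. □

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For $0\le\theta\le1/2$, the profile along the rays will be

$$\phi_\theta(t)=-\int_0^t(1+\theta\tau)\big(1-\chi(\tau-1)\big)\,d\tau.$$

It equals $-t-\theta t^2/2$ for $t\le1$ and is constant for $t\ge2$. On $[0,\infty)$ we have $-2\le\phi_\theta'\le0$ and $-\theta\le\phi_\theta''\le C$.

To change the gradient and Hessian at a point $\bar x$ by $\hat g$ and $\hat H$, we add a *patch* of radius $r$:

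$$\Big(\hat g^\top(x-\bar x)+\tfrac12(x-\bar x)^\top\hat H(x-\bar x)\Big)\Big(1-\chi\big(\|x-\bar x\|^2/r^2\big)\Big).$$

The patch and its derivatives vanish for $\|x-\bar x\|\ge r$. In every dimension, its third derivative is bounded by $C(\|\hat g\|/r^2+\|\hat H\|/r)$. It vanishes on the line $\bar x+\mathbb Rd$ whenever $d^\top\hat g=d^\top\hat Hd=0$.

**Remark 4.1** It suffices to work at one scale. Suppose that, for every rule and every $N$, we have an example with $x_0=0$ and an $L_0$-Lipschitz Hessian such that

$$\|\nabla f(x_k)\|\ge cn^{1/6}\quad(k\le N),\qquad f(0)-\inf f\le C(N+n^{1/4}), \tag{15}$$

or, respectively,

$$\lambda_{\min}(\nabla^2f(x_k))\le-cn^{1/4}\quad(k\le N),\qquad f(0)-\inf f\le C(N+n^{3/4}). \tag{16}$$

Replace $f$ by $(L/L_0)\ell^3f(\cdot/\ell)$, and scale the models accordingly. Steps are multiplied by $\ell$ when parameters are multiplied by $L/L_0$. Thus rules correspond to rules, and the ratio of $\sigma_k$ to the Lipschitz constant is preserved.

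Choose $\ell$ so that the gradient bound becomes $2\epsilon$, or the eigenvalue bound becomes $-2\gamma$. The initial gap is then at most

$$C'\epsilon^{3/2}L^{-1/2}(1+Nn^{-1/4})\qquad\text{or}\qquad C'\gamma^3L^{-2}(1+Nn^{-3/4}),$$

where $C'$ depends only on $c$, $C$, and $L_0$. With $c'=1/(2C')$, Assumption 2.1 therefore holds for $N=\lfloor c'n^{1/4}T_1\rfloor$ if $c'T_1\ge1$, and for $N=\lfloor c'n^{3/4}T_2\rfloor$ if $c'T_2\ge1$.

### 4.2 Unrestricted Regularization Parameters

In a flat subspace, a tiny change in the Hessian can steer the step into a direction almost orthogonal to the gradient.

**Lemma 4.3** *Let $d$ be a unit vector with $9n^{-1/6}\le-g^\top d/\|g\|\le1/2$. Let $H$ be a nonnegative multiple of $\omega\omega^\top$, where $\omega\neq0$ is orthogonal to $g$ and $d$. Then there are matrices $\tilde H$ with simple eigenvalues, arbitrarily close to $H$, such that for every $\sigma>0$ the separable step of $(g,\tilde H)$ is unique and is a positive multiple of $d$.*

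**Proof** Let $z=(S,0,z_3,\dots,z_n)$ with distinct $z_i\in[1,2)$. The cosine between $u$ and $Zu$ is

$$\frac{\sum_iz_i^3}{\big(\sum_iz_i^2\sum_iz_i^4\big)^{1/2}}.$$

It is at least $1/\sqrt2$ for $S=2$, and at most $9n/(n\cdot n^{4/3})^{1/2}=9n^{-1/6}$ for $S=n^{1/3}$. For some intermediate $S$, it equals $-g^\top d/\|g\|$. Hence an orthogonal $Q$ maps $u$ to $d$, $Zu$ to a positive multiple of $-g$, and $e_2$ to $\omega/\|\omega\|$. Apply Lemma 4.1 to $\tilde H=H-\theta QZQ^\top$ with $\theta>0$ small. □

**Theorem 4.1** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $cT_1\ge1$, and $\vartheta>0$. For every rule, there are a function satisfying Assumption 2.1 and models with*

$$\tilde g_k=\nabla f(x_k),\qquad\|\tilde H_k-\nabla^2f(x_k)\|\le\vartheta,$$

*such that $\tilde H_k$ has simple eigenvalues and $\|\nabla f(x_k)\|>\epsilon$ for all $k\le cn^{1/4}T_1$.*

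**Proof** Let $K=n^{1/6}/20$, with $n_0$ large enough that $K\ge3$. Let $\Sigma$ be the set of vectors in $[0,1]^3\times\{0\}$ whose entries sum to $2$. We build a staircase while the rule runs. Each ray $R_j$ carries a value $\bar f_j$ and

- a vector $a_j\in\Sigma$ with $\alpha_j:=a_j^\top d_j\ge1/2$;
- a matrix $B_j$ with $\|B_j\|\le C$, which is a nonnegative multiple of $\omega_j\omega_j^\top$ for some $\omega_j\ne0$ orthogonal to $d_j$ and $a_j+Ke_4$.

Start with $\bar f_0=0$, $a_0=e_1+e_2$, $d_0=e_1$, $\omega_0=e_3$, and $B_0=0$.

*The data.* Suppose that $x_k=p_j+td_j$ with $0\le t\le1$. Report the values $\bar f_j+\alpha_j\phi_0(t')$ at $p_j+t'd_j$, for all $t'\ge0$, and the gradient $g=-a_j-Ke_4$. We have

$$9n^{-1/6}\le\frac1{2\sqrt{K^2+2}}\le\frac{-g^\top d_j}{\|g\|}\le\frac12.$$

As model Hessian, report the approximation of $(1-\chi(t))B_j$ given by Lemma 4.3, with an error that is at most $\vartheta$ after rescaling. The next iterate is then $p_j+t'd_j$ for some $t'>t$. If $t'\le1$, continue on the same ray.

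If $t'>1$, set $t_j=t'$ and $\bar f_{j+1}=\bar f_j+\alpha_j\phi_0(t_j)$. To obtain $a_{j+1}\in\Sigma$, subtract $\alpha_j\chi(t_j-1)$ from the $d_j$-coordinate of $a_j$ and distribute this amount between the other two coordinates. Their new sum lies in $[1,2]$, so both can be kept at most $1$, and one of them is at least $1/2$. Let $d_{j+1}$ be its axis. Finally, put

$$\omega_{j+1}=d_j-K^{-1}(a_{j+1}^\top d_j)e_4,\qquad B_{j+1}=\alpha_j\chi'(t_j-1)\,\omega_{j+1}\omega_{j+1}^\top.$$

Both listed properties are preserved. Continue until the data at $x_N$ have been reported.

*The function.* With $\xi=d_j^\top(x-p_j)$, define

$$f_j(x)=\bar f_j-a_j^\top(x-p_j)+\alpha_j\big(\xi+\phi_0(\xi)\big)+\tfrac12(1-\chi(\xi))(x-p_j)^\top B_j(x-p_j).$$

Since $B_jd_j=0$, its value, gradient, and Hessian at $p_j+td_j$ are

$$\bar f_j+\alpha_j\phi_0(t),\qquad-a_j+\alpha_j\chi(t-1)d_j,\qquad(1-\chi(t))B_j+\alpha_j\chi'(t-1)d_jd_j^\top.$$

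At $p_{j+1}$, the functions $f_j$ and $f_{j+1}$ have the same value and the same first and second derivatives along $d_j$. With $r=\min\{t_j-1,1\}$, we have $\chi(t_j-1)\le Cr^2$ and $\chi'(t_j-1)\le Cr$. Their gradients and Hessians thus differ by at most $Cr^2$ and $Cr$.

Remove these differences by adding to $f_j$ a patch of radius $r$ at $p_{j+1}$. Its third derivative is bounded by $C$. It changes neither the values on $R_j$ nor the derivatives at points of $R_j$ with $t\le1$.

Lemma 4.2 now provides $W$. The function

$$f(x)=W(x)-K^{3/2}\sin\big(e_4^\top x/\sqrt K\big)$$

has a $C$-Lipschitz Hessian and is consistent with all reported data. Since the rule is deterministic, it generates the same iterates on $f$. Property (15) holds, and Remark 4.1 concludes the proof. □

### 4.3 Exact Derivatives and Negative Curvature

We now need pairs $(g,H)$ that send the step along a new ray and also match a prescribed slope and curvature along the previous one.

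**Lemma 4.4** *Let $n$ be sufficiently large and $n^{1/4}\le S\le n^{1/3}$. There are numbers $\kappa\asymp S^2/\sqrt n$, $\zeta\asymp S$, and $\rho\in[3,C]$ with the following property. Let $\{d,d'\}=\{e_1,e_2\}$, $0<\theta\le1/2$, $b\ge1$, $|\mu|\le2$, $\lambda\ge-\theta$, and*

$$g=-bd+\mu d'-b\kappa e_4+\sqrt{b^2\rho^2-\mu^2}\,e_5.$$

*Then there is a symmetric matrix $H$ with simple eigenvalues, one of which is $-\theta\zeta$, such that:*

1. *$d^\top Hd=-\theta$ and $d'^\top Hd'=\lambda$;*
2. *$\|H+\theta\zeta e_4e_4^\top\|\le C(1+|\lambda|+\theta S^2/\sqrt n)$;*
3. *for each $\sigma>0$, the separable step of $(g,H)$ is unique and equals $\tau d$, with $\tau\ge(2\sqrt n/(13\sigma))^{1/2}$.*

**Proof** Fix $A=40000$ and $m=\lfloor n/A^3\rfloor\geq2$. Choose $\bar z$ with distinct entries as follows: $\bar z_1=S$, $\bar z_2=0$, $m$ further entries in $[A,A+1]$, $m$ in $[2A,2A+1]$, and the rest in $[1,2]$. Let $\mathcal I$ index the two groups of $m$ entries. Then

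$$n\le\|\bar z\|^2\le6n,\qquad\|\bar z\|^2\le\sum_i\bar z_i^3\le11n+2\|\bar z\|^2.$$

Hence $\nu=\sum_i\bar z_i^3/\|\bar z\|^2$ lies in $[1,13]$. Put $z=\bar z/\nu$, and define $u$ and $Z$ as in Lemma 4.1. Thus $u^\top Zu=1$ and $\|z\|\ge\sqrt n/13$. Set

$$\zeta=z_1,\qquad v=\frac{e_1-u_1u}{\sqrt{1-u_1^2}},\qquad\kappa=v^\top Zu=\frac{u_1(\zeta-1)}{\sqrt{1-u_1^2}}.$$

Since $u_1\asymp S/\sqrt n$, the numbers $\zeta$ and $\kappa$ have the stated orders. Let $\rho$ be the distance from $Zu$ to $\mathrm{span}\{u,e_1\}$, so that $\rho\le2A+1$.

Pair each index $i$ of the first group with an index $i'$ of the second, and let

$$\hat w=\frac1{\sqrt m}\sum_i\frac{\bar z_ie_{i'}-\bar z_{i'}e_i}{(\bar z_i^2+\bar z_{i'}^2)^{1/2}}.$$

This unit vector is orthogonal to $u$ and $e_1$, and

$$\hat w^\top Zu\ge\frac{\sqrt m\,A(A-1)}{13\sqrt{12n}}\ge\frac{A-1}{13\sqrt{24A}}\ge3.$$

In particular, $\rho\ge3$.

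The unit vectors supported on $\mathcal I$ and orthogonal to $u$ form a connected set containing $\pm\hat w$. One of them, say $\tilde w$, therefore satisfies $\tilde w^\top Zu=-\sqrt2\mu/b$. Put $w=(\tilde w+e_2)/\sqrt2$. Then $u,v,w$ are orthonormal, $1\le w^\top Zw\le C$, and

$$Zu=u+\kappa v-(\mu/b)w-\sqrt{\rho^2-\mu^2/b^2}\;w'$$

for a unit vector $w'$ orthogonal to $u,v,w$.

Choose an orthogonal $Q$ mapping $(u,w,v,w')$ to $(d,d',e_4,e_5)$, so that $g=-bQZu$. Define $H$ as in Lemma 4.1, with $\lambda_0=2(\lambda+\theta w^\top Zw)\ge0$. Item 1 follows by substitution, and item 3 from that lemma. Item 2 follows from $\|Z-\zeta e_1e_1^\top\|\le2A+1$ and $\|vv^\top-e_1e_1^\top\|=u_1$. □

**Theorem 4.2** *There is an absolute constant $n_0$ and, for each $\Gamma\ge1$, a constant $c_\Gamma>0$ with the following property. Let $n\ge n_0$, and consider any rule with $\sigma_k\le\Gamma\sqrt nL$, applied to exact Taylor models.*

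*(i) If $c_\Gamma T_1\ge1$, there is a function satisfying Assumption 2.1 such that $\|\nabla f(x_k)\|>\epsilon$ for all $k\le c_\Gamma n^{1/4}T_1$.*

*(ii) If $c_\Gamma T_2\ge1$, there is a function satisfying Assumption 2.1 such that $\lambda_{\min}(\nabla^2f(x_k))<-\gamma$ for all $k\le c_\Gamma n^{3/4}T_2$.*

*In both cases, the Hessians at these iterates have simple eigenvalues.*

**Proof** Let $C_1\ge1$ be an absolute constant, specified below. Put $h=1/(7\Gamma C_1)$ and $L_0=C_1/h$. By Remark 4.1, we may consider rules with $\sigma_k\le\Gamma\sqrt nL_0$. Every step provided by Lemma 4.4 then has length at least $(2h/(13\Gamma C_1))^{1/2}\ge h$. Choose

$$(S,\theta)=(n^{1/3},\,hn^{-1/3})\ \text{ for (i)},\qquad(S,\theta)=(n^{1/4},\,h)\ \text{ for (ii)}.$$

In both cases, $\theta(1+\kappa)\le Ch$ and $\theta S^2\le\sqrt n$. Write $\phi=\phi_\theta$. Let the directions $d_j$ alternate between $e_1$ and $e_2$, and set $\bar f_0=0$ and $t_{-1}=2$.

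*The data.* Suppose that $x_k=p_j+td_j$ with $0\le t\le1$. Report the values $\bar f_j+\phi(t')$ at $p_j+t'd_j$, for all $t'\ge0$. As derivatives, report the pair $(g_k,H_k)$ of Lemma 4.4 for $d=d_j$, $d'=d_{j+1}$, and

$$b=1+\theta t,\qquad\mu=\mu_j(t):=(1-\chi(t))\phi'(t_{j-1})-\chi(t),\qquad\lambda=\phi''(t_{j-1}).$$

The next iterate is $p_j+t'd_j$ with $t'\ge t+h$. If $t'>1$, start a new ray, with $t_j=t'$ and $\bar f_{j+1}=\bar f_j+\phi(t_j)$. Continue up to $x_N$.

*Matching the values.* With $\xi=d_j^\top(x-p_j)$ and $\xi'=d_{j+1}^\top(x-p_j)$, let

$$\begin{aligned}
\Psi_j(x)&=\bar f_j+\phi(\xi)+(1-\chi(\xi))\big[\phi(t_{j-1}+\xi')-\phi(t_{j-1})\big]+\chi(\xi)\phi(\xi'),\\
f_j(x)&=\Psi_j(x)+(e_5^\top x)\sqrt{\rho^2+1-\|\nabla\Psi_j(x)\|^2}.
\end{aligned}$$

On $R_j$ we have $\nabla\Psi_j=\phi'(t)d_j+\mu_j(t)d_{j+1}$. The radicand is therefore at least $2$, and $f_j$ satisfies the bounds required in Lemma 4.2. At $p_{j+1}$, both $\Psi_j$ and $\Psi_{j+1}$ agree to all orders with $\bar f_j+\phi(\xi)+\phi(\xi')$, because $t_j>1$ and all derivatives of $\chi$ vanish at $0$.

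Let $W$ be given by Lemma 4.2, and set $f^0(x)=W(x)+F(e_4^\top x)$, where

$$F(a)=-\kappa^{3/2}\sin(a/\sqrt\kappa)+(\theta\zeta)^3\big(\cos(a/(\theta\zeta))-1\big).$$

Since $F(0)=0$ and $|F'''|\le2$, the function $f^0$ takes all the reported values and has a $C$-Lipschitz Hessian.

*Matching the derivatives.* At an iterate,

$$\nabla f^0(x_k)=-bd+\mu d'-\kappa e_4+\sqrt{\rho^2+1-b^2-\mu^2}\,e_5,\qquad\|\nabla^2f^0(x_k)+\theta\zeta e_4e_4^\top\|\le C.$$

Using $0\le b-1\le\theta$ and item 2 of Lemma 4.4, we obtain

$$\|g_k-\nabla f^0(x_k)\|\le Ch,\qquad\|H_k-\nabla^2f^0(x_k)\|\le C.$$

Define $f$ by adding to $f^0$, at each iterate, the patch of radius $h/2$ that removes these differences.

Steps have length at least $h$, consecutive rays are orthogonal, and the remaining rays satisfy (13). Thus each iterate is at distance at least $h$ from the other iterates and from every ray not containing it. The patches consequently act on disjoint open balls, and $\nabla^2f$ is $(C/h)$-Lipschitz. This constant $C$ does not depend on $h$, $N$, or the rule, and we take $C_1=\max\{C,1\}$.

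By item 1 of Lemma 4.4, the reported first and second derivatives along $d_j$ equal those of $f^0$. At a corner $p_j$ with $j\ge1$, the same is true along $d_{j-1}=d_{j+1}$, where they are $\phi'(t_{j-1})$ and $\phi''(t_{j-1})$. Hence every patch vanishes on every ray. The function $f$ reproduces all reported data, so the rule generates the same iterates on $f$.

Finally,

$$\|g_k\|\ge\kappa,\qquad\lambda_{\min}(H_k)\le-\theta\zeta,\qquad f(0)-\inf f\le C\big(N+1+\kappa^{3/2}+(\theta\zeta)^3\big).$$

In case (i), $\kappa\asymp n^{1/6}$ and $\theta\zeta\le C$, which gives (15). In case (ii), $\kappa\asymp1$ and $\theta\zeta\asymp hn^{1/4}$, which gives (16) with $c$ depending on $\Gamma$. Remark 4.1 completes the proof. □

Algorithm 1 defines a rule with $\Gamma=12$, and Taylor models satisfy Assumption 2.2. Theorems 3.1 and 4.2 therefore match.

**Corollary 4.1** *If $n$, $T_1$, and $T_2$ exceed an absolute constant, the worst-case number of iterations of Algorithm 1 under Assumptions 2.1 and 2.2 is*

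$$\Theta\big(n^{1/4}\sqrt L\,\Delta_f\,\epsilon^{-3/2}+n^{3/4}L^2\Delta_f\,\gamma^{-3}\big).$$

## 5 Conclusions and Final Remarks

Compared with Euclidean cubic regularization, separability costs a factor $n^{1/4}$ for first-order stationarity and $n^{3/4}$ for second-order stationarity, among deterministic rules with parameters $\mathcal O(\sqrt nL)$. The loss occurs with exact derivatives, so it is distinct from the cost of interpolation. In the examples, many unimportant eigen-coordinates together account for almost all of the step length. Changing the regularization parameter rescales the step but does not correct its direction.

The constants have not been optimized, and the threshold $n_0$ given by the proofs is very large. The lower bounds rule out better dependence on $n$, but they do not predict performance in the small dimensions typical of derivative-free applications.

Two questions remain open. One is whether the restriction on $\sigma_k$ can be removed from the second-order lower bound, as Theorem 4.1 does in the first-order case for slightly inexact Hessians. The other is whether a randomized choice of $\sigma_k$ can improve either exponent.
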